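\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\title{Weighted scatter matrices in high dimension:\\
uniform laws via $t$-functionals}
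\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimators of multivariate scatter are weighted covariance matrices
whose weights depend on the whole sample. We analyze all such matrices
simultaneously when the dimension $q$ is proportional to the sample size
$n$. We assume that the direction of an observation has a second moment
matrix of norm $O(1/q)$, and that the cosine between two observations has
fourth moment $o(1/q)$. If a ridge is added and each summand is bounded,
the log-determinant and the leave-one-out distances are described,
uniformly in the weights, by a multivariate $t$-criterion minimized over a
deterministic set of $e^{o(n)}$ matrices. Under a logarithmic moment
condition on the radii, every bounded data-dependent weighting has nearly
the same spectral distribution as a weighting that treats the observations
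independently. A small-ball condition allows us to remove the ridge. Under
these conditions we obtain first-order asymptotics for the global optima
of three non-convex problems: the minimum covariance determinant (MCD)
estimator, $S$-estimators, and ridge $M$-estimators with bounded concave
loss. In particular, the MCD with $h$ points is governed by a trimmed
$t$-likelihood with $h-q$ degrees of freedom.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random vectors with distribution $P$
on $\R^q$. Apart from centering and regularization, most robust estimators
of scatter have the form
\begin{equation}
\label{eq:S}
S(u) \ := \ \frac1n \sum_{i=1}^n u_i X_i X_i^\top ,
\qquad u = (u_i)_{i=1}^n \in [0,\infty)^n ,
\end{equation}
with weights computed from the sample. Examples are the $M$-estimators of
Maronna (1976) and Tyler (1987), the MCD estimator of Rousseeuw (1985) and
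the $S$-estimators of Davies (1987).

For fixed $q$ these estimators are understood at very general
distributions. One identifies a functional of $P$ and shows that the
empirical criterion approaches its population version. D\"umbgen, Pauly
and Schweizer (2015) give such a theory for geodesically convex
$M$-functionals, including symmetrizations of any order, and Cator and
Lopuha\"a (2012) give one for the MCD.

If $q$ is proportional to $n$, the empirical criterion no longer
approaches the population criterion, and one has to ask anew which
population problem an estimator solves. Answers are available for
$M$-estimators defined by a stable fixed-point equation; see Couillet et
al.\ (2015), Zhang et al.\ (2016), and Louart and Couillet (2022), who
treat concentrated random vectors. They build on the theory of sample
covariance matrices, whose usual hypothesis is concentration of quadratic
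forms (Bai and Zhou, 2008; Yaskov, 2016; Louart, 2021; Ma and
Misiakiewicz, 2026). For random subsets of tight frames, Kunisky (2023)
works with a bound on inner products instead. In these papers the weights
are either chosen without looking at the data or pinned down by an
equation with an essentially unique solution. This does not cover
estimators with high breakdown point, which search through exponentially
many weightings.

We prove a law for \eqref{eq:S} that holds for all weightings at once. It
plays the role of a Glivenko--Cantelli theorem, but its limit is not the
weighted covariance matrix of $P$. The limit is a $t$-functional of
scatter whose degrees of freedom depend on the sample size. The basic
assumptions, Conditions~A and~B below, concern only the directions
$X_i/\|X_i\|$. They require no symmetry, no independence of coordinates
and no concentration of quadratic forms.

For Gaussian data, a uniform law follows from concentration at speed $n^2$
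(Guionnet and Zeitouni, 2000) and a union bound. This argument is not
available in our setting. Already for a mixture of two Gaussian
distributions, macroscopic deviations of the spectrum have probability
$e^{-O(n)}$, and suitable weights produce them. We show that all such
deviations pass through a space of matrices of dimension $o(n)$. On that
space an ordinary uniform law of large numbers holds. Off that space we
obtain superexponential bounds by deleting a random block of observations
after the weights have been chosen.

This strategy is related to subsampling theorems for constraint
satisfaction (Barak et al., 2011) and to mean-field approximation under
low gradient complexity (Chatterjee and Dembo, 2016; Eldan, 2018). We
also use the duality proof of the dense model theorem (Reingold et al.,
2008; Gowers, 2010) and nets obtained by random rounding (Livshyts, 2021).

Our results are of first order. They concern log-determinants up to
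$o(n)$, distances of all but $o(n)$ observations, and spectral
distributions. They give no rates and say nothing about single eigenvalues
or adversarially placed observations. We do not claim that the limiting
non-convex problems have unique solutions.

Section~\ref{sec:Setting} introduces the $t$-criterion and the
assumptions. Section~\ref{sec:Uniform} contains the uniform laws, and
Section~\ref{sec:Estimators} applies them to particular estimators. All
proofs are in Section~\ref{sec:Proofs}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm,
$\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle := \tr(A^\top
B)$, and $\preceq$ for the Loewner order. The empirical distribution of
the eigenvalues of a symmetric matrix $A$ is $\mu(A)$, and $d_L$ is the
L\'evy distance. Throughout,
\[
n \to \infty \quad\text{and}\quad q/n \to \gamma \in (0,\infty),
\]
and $P$ depends on $n$. A deterministic finite set is \emph{subexponential}
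if it has $e^{o(n)}$ elements. A set of positive definite matrices is
\emph{well-conditioned} if all their eigenvalues lie in a compact subset
of $(0,\infty)$ that does not depend on $n$. Constants $C$ do not depend
on $n$ and may change from line to line. Where needed, probabilities are
outer probabilities.

\section{Weighted distributions and $t$-functionals}
\label{sec:Setting}

\subsection{The criterion function}

A weighted distribution is a probability measure $Q$ on $\R^q \times
[0,\infty)$, the second coordinate being the weight. A vector $u$ of
sample weights corresponds to
\[
\widehat Q_u \ := \ n^{-1} \sum_{i=1}^n \delta_{(X_i,u_i)} .
\]

\begin{Definition}[The $t$-criterion]
For a deterministic ridge matrix $\Lambda \succeq 0$ and a positive
definite matrix $\Sigma$ let
\[
L_\Lambda(\Sigma,Q) \ := \ n \int \log\Bigl(1 + \frac{u\,x^\top
\Sigma^{-1}x}{n}\Bigr) Q(dx,du) + \tr(\Sigma^{-1}\Lambda) +
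\log\det\Sigma - q ,
\]
and let $V_\Lambda(Q) := \inf_\Sigma L_\Lambda(\Sigma,Q)$.
\end{Definition}

For $\Lambda = 0$ and $n > q$ this is, up to constants and a rescaling of
$\Sigma$, the criterion of D\"umbgen et al.\ (2015, Section~4) for the
random matrix $uxx^\top$ and the $t$-loss with $n-q$ degrees of freedom.

If $\Lambda$ is positive definite and the integral is finite, then
$L_\Lambda(\cdot,Q)$ is coercive. Hence it has a minimizer, and
differentiation shows that a minimizer satisfies
\begin{equation}
\label{eq:Fixed}
\Sigma \ = \ \Lambda + \int \frac{u\,xx^\top}{1 + u\,x^\top\Sigma^{-1}x/n}
\, Q(dx,du) .
\end{equation}
When quadratic forms concentrate, \eqref{eq:Fixed} reduces to the
familiar equation for the resolvent of a sample covariance matrix. An
equation of this type for general distributions appears as a replica
approximation in Malzahn and Opper (2002).

\subsection{Assumptions}

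For $X \sim P$ we assume $X \ne 0$ almost surely and write
\[
\theta \ := \ X/\|X\| , \qquad r \ := \ \|X\|^2/n .
\]
Likewise we define $\theta_i$ and $r_i$, so that $S(u) = \sum_i u_i r_i
\theta_i\theta_i^\top$.

\paragraph{Condition A} $n\,\Ex(\theta\theta^\top) \preceq \kappa I_q$ for
a constant $\kappa$.

\paragraph{Condition B} $\Delta := n\,\Ex (\theta_1^\top\theta_2)^4 \to 0$.

\medskip\noindent
Some results need two further assumptions.

\paragraph{Condition C} The variables $\log r$ are uniformly integrable as
$n$ varies.

\paragraph{Condition D} There is a constant $C$ such that for all $s > 0$,
\[
\limsup_{n\to\infty} \, \sup_{\|v\|=1} \Pr\bigl( \sqrt q\,|v^\top\theta|
\le s \bigr) \ \le \ Cs .
\]

\begin{Remark}[Tyler's normalization]
Suppose that $P(\V) < \dim(\V)/q$ for all proper nonzero subspaces $\V$.
Then Tyler's functional $\Sigma_0$ of $P$ exists (D\"umbgen et al., 2015,
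Section~4.2). Replacing $X$ by $\Sigma_0^{-1/2}X$ gives
$q\,\Ex(\theta\theta^\top) = I_q$. So for equivariant estimators and such
$P$, Condition~A is only a choice of coordinates.
\end{Remark}

\begin{Example}
Let $X = R\,BZ$ with $Z$ standard Gaussian. Here $B$ is any random matrix,
independent of $Z$, with singular values in $[1/C,C]$, and $R > 0$ may
depend on $B$ and $Z$. Conditioning on $B$ shows that Conditions~A, B and
D hold. Condition~C holds if $\log R$ is uniformly integrable.
\end{Example}

\begin{Example}
Let $\theta$ be uniform on the union of $m$ orthonormal bases, and suppose
that vectors from different bases have inner products in
$[-\delta,\delta]$. Then $q\,\Ex(\theta\theta^\top) = I_q$ and
$q\,\Ex(\theta_1^\top\theta_2)^4 \le 1/m + \delta^2$. Thus Conditions~A
and~B hold as soon as $m \to \infty$ and $\delta \to 0$, however slowly.
\end{Example}

\section{Uniform laws}
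\label{sec:Uniform}

\subsection{Distances and determinants}

Let $S^{(i)}(u)$ be the sum \eqref{eq:S} without its $i$-th term.

\begin{Theorem}[Uniform law]
\label{thm:Uniform}
Assume Conditions~A and~B. Fix $K \ge 1$ and let $K^{-1}I_q \preceq
\Lambda \preceq KI_q$. There is a subexponential, well-conditioned set
$\Sv$ with the following property. To each $u \in [0,\infty)^n$ with
$\max_i u_i r_i \le K$ one can assign a matrix $\Sigma_u \in \Sv$,
depending on the data, such that uniformly in $u$,
\begin{equation}
\label{eq:Distances}
\sum_{i=1}^n \Bigl| \theta_i^\top \bigl(\Lambda + S^{(i)}(u)\bigr)^{-1}
\theta_i - \theta_i^\top \Sigma_u^{-1}\theta_i \Bigr| \ = \ o_p(n)
\end{equation}
and
\begin{equation}
\label{eq:Det}
\log\det(\Lambda + S(u))
\ = \ L_\Lambda(\Sigma_u,\widehat Q_u) + o_p(n)
\ = \ \min_{\Sigma\in\Sv} L_\Lambda(\Sigma,\widehat Q_u) + o_p(n) .
\end{equation}
\end{Theorem}

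Two features make \eqref{eq:Det} useful. For fixed $\Sigma$ the criterion
is a sum over the observations, so the weights can be optimized one at a
time. Moreover $\Sv$ is deterministic and subexponential, so sample
averages may be replaced by expectations uniformly over $\Sv$.

One half of \eqref{eq:Det} needs neither a ridge nor a bound on the
weights.

\begin{Theorem}[Upper bound]
\label{thm:Upper}
Assume Conditions~A and~B, and let $0 \preceq \Lambda \preceq KI_q$. For
any subexponential, well-conditioned set $\HH$,
\[
\log\det(\Lambda + S(u)) \ \le \ L_\Lambda(\Sigma,\widehat Q_u) + o_p(n)
\]
uniformly in $u \in [0,\infty)^n$ and $\Sigma \in \HH$.
\end{Theorem}

\subsection{From sample weights to population weights}

Fix a nonempty compact set $\UU \subset [0,\infty)$ of possible weights.
Let $\QQ$ be the set of distributions on $\R^q\times\UU$ with first
marginal $P$. For $Q \in \QQ$ let $\mu(Q)$ be the expectation of
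$\mu(S(u))$ when the pairs $(X_i,u_i)$ are independent with distribution
$Q$. We distinguish two cases.

\paragraph{Case 0} Here $\Lambda = 0$, $\gamma < 1$, and Condition~D
holds. We fix $c > 0$ and call $Q$ admissible if $Q(u \ge c) \ge \gamma +
c$.

\paragraph{Case 1} Here $K^{-1}I_q \preceq \Lambda \preceq KI_q$ for a
constant $K$, and every $Q$ is called admissible.

\medskip\noindent
A vector $u \in \UU^n$ is admissible if $\widehat Q_u$ is. A \emph{test
family} is a subexponential set of measurable functions $f(x,u)$ on
$\R^q\times\UU$ which are bounded and equicontinuous in $u$, uniformly in
$f$, $x$ and $n$.

\begin{Theorem}[Population weights]
\label{thm:Transfer}
Assume Conditions~A--C and Case~0 or~1. Let $\FF$ be a test family and
$\epsilon > 0$. With probability tending to one, for every admissible $u
\in \UU^n$ there is a $Q \in \QQ$ such that
\begin{align}
\label{eq:T1}
\max_{f\in\FF} \Bigl| \int f \, d(\widehat Q_u - Q) \Bigr| \ &\le \
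\epsilon , \\
\label{eq:T2}
\bigl| \log\det(\Lambda + S(u)) - V_\Lambda(Q) \bigr| \ &\le \ \epsilon n,\\
\label{eq:T3}
d_L\bigl( \mu(S(u)), \mu(Q) \bigr) \ &\le \ \epsilon .
\end{align}
Conversely, let $Q \in \QQ$ be deterministic and admissible, and let the
pairs $(X_i,u_i)$ be independent with distribution $Q$. Then
$\log\det(\Lambda + S(u)) = V_\Lambda(Q) + o_p(n)$.
\end{Theorem}

Thus, as far as these quantities are concerned, inspecting the whole
sample achieves nothing that a randomized rule could not achieve by
looking at one observation at a time.

\begin{Remark}[Condition B cannot be omitted]
Let $\theta$ be uniform on the standard basis, $r = 1$ and $\UU = [0,1]$.
Conditions~A and~C hold. If $1/u_i$ is the number of observations equal to
$X_i$, then $S(u)$ is a projection of rank $(1 - e^{-1/\gamma} + o_p(1))q$.
On the other hand, every limit point of $\mu(Q)$ with $Q \in \QQ$ is a
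mixture of compound Poisson distributions. The only such mixture carried
by $\{0,1\}$ is $\delta_0$. So \eqref{eq:T3} fails.
\end{Remark}

\section{Estimators of scatter}
\label{sec:Estimators}

\subsection{The minimum covariance determinant}

Let $h/n \to \alpha \in (0,1)$. For $J \subset \{1,\ldots,n\}$ let $1_J$
be its indicator vector. An MCD subset $\widehat J$ minimizes
$\det(\Lambda + S(1_J))$ over all $J$ with $h$ elements. The choice
$\Lambda = 0$ gives the equivariant estimator with known center. Put
$y_\Sigma(x) := \log(1 + x^\top\Sigma^{-1}x/n)$ and
\[
T(\Sigma) \ := \ h \min_{P' \le (n/h)P} \int y_\Sigma \, dP' +
\tr(\Sigma^{-1}\Lambda) + \log\det\Sigma - q ,
\]
where $P'$ ranges over probability measures. For $\Lambda = 0$ this is,
up to constants and rescaling, a trimmed $t$-likelihood criterion with $h
- q$ degrees of freedom.

\begin{Theorem}[MCD]
\label{thm:MCD}
Assume Conditions~A--C and either Case~1, or Case~0 with $\alpha >
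\gamma$. Then
\[
\log\det\bigl(\Lambda + S(1_{\widehat J})\bigr) \ = \ \inf_\Sigma T(\Sigma)
+ o_p(n) .
\]
Moreover, for each $\epsilon > 0$ there is a subexponential set which,
with probability tending to one, contains a matrix $\Sigma$ such that
\[
T(\Sigma) \ \le \ \inf T + \epsilon n
\quad\text{and}\quad
\sum_{i\in\widehat J} y_\Sigma(X_i) \ \le \ \min_{\#J = h} \sum_{i\in J}
y_\Sigma(X_i) + \epsilon n .
\]
\end{Theorem}

In this sense $\widehat J$ selects the observations in an ellipsoid that
nearly minimizes $T$. The classical MCD functional, by contrast, minimizes
a trimmed Gaussian criterion.

\begin{Remark}[Unknown center]
As in Kent and Tyler (1991), replace $X$ by $(X^\top,1)^\top$. Then $\det
S(1_J)$ becomes a constant multiple of the determinant of the covariance
matrix of $(X_i)_{i\in J}$ about its own mean. Hence Theorem~\ref{thm:MCD}
covers the usual MCD whenever the augmented vector satisfies
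Conditions~A--D.
\end{Remark}

\subsection{$M$- and $S$-estimators with bounded loss}

Fix a concave, non-decreasing function $\rho$ on $[0,\infty)$ with
$\rho(0) = 0$, $\sup\rho = 1$ and finite right derivative $u_o$ at zero.
An example is the biweight loss $\rho(s) = 1 - (1-s/s_o)_+^3$. With $\UU
:= [0,u_o]$,
\begin{equation}
\label{eq:Dual}
\rho(s) \ = \ \min_{u\in\UU} \bigl( us + \phi(u) \bigr) ,
\qquad \phi(u) \ := \ \sup_{s\ge0} \bigl( \rho(s) - us \bigr) .
\end{equation}
The function $\phi$ is continuous and non-increasing on $\UU$, with
$\phi(0) = 1$ and $\phi(u_o) = 0$. We write $\phi(Q) := \int \phi(u)\,
Q(dx,du)$.

\paragraph{$M$-estimators (Case 1)}
Let $\widehat\Sigma$ be a global minimizer of
\[
\sum_{i=1}^n \rho(X_i^\top\Sigma^{-1}X_i/n) + \tr(\Sigma^{-1}\Lambda) +
\log\det\Sigma ,
\]
and let $\widehat m$ be the minimal value. Put $\sigma(Q) := 1$ and $F(Q)
:= V_\Lambda(Q) + q + n\phi(Q)$.

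\paragraph{$S$-estimators (Case 0)}
Fix $0 < b < 1-\gamma$. Let $\widehat\Sigma$ minimize $\log\det\Sigma$
subject to
\[
n^{-1}\sum_{i=1}^n \rho(X_i^\top\Sigma^{-1}X_i/n) \ \le \ b ,
\]
and let $\widehat m$ be the minimal value. If $\phi(Q) < b$, put
\[
\sigma(Q) \ := \ \frac{q}{n(b - \phi(Q))} , \qquad
F(Q) \ := \ V_0(Q) + q\log\sigma(Q) .
\]
Otherwise put $F(Q) := \infty$.

\begin{Theorem}[$M$- and $S$-estimators]
\label{thm:MS}
Assume Conditions~A--C and one of the two settings above. Then
$\widehat\Sigma$ exists with probability tending to one, and
\[
\widehat m \ = \ \inf_{Q\in\QQ} F(Q) + o_p(n) .
\]
Moreover, fix $\epsilon > 0$ and a test family. With probability tending
to one, every solution has the form $\widehat\Sigma = \Lambda +
\sigma(\widehat Q_u)S(u)$ with $u \in \UU^n$, and there is a $Q \in \QQ$
satisfying \eqref{eq:T1}--\eqref{eq:T3} as well as
\[
F(Q) \ \le \ \inf_\QQ F + \epsilon n
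\quad\text{and}\quad
|\sigma(\widehat Q_u) - \sigma(Q)| \ \le \ \epsilon .
\]
\end{Theorem}

\begin{Remark}
For $M$-estimators one may minimize over the weight pointwise. This gives
\[
\inf_\QQ F \ = \ \inf_\Sigma \Bigl( n\int \tilde\rho(x^\top\Sigma^{-1}x/n)
\, P(dx) + \tr(\Sigma^{-1}\Lambda) + \log\det\Sigma \Bigr)
\]
with $\tilde\rho(s) := \min_{u\in\UU} (\log(1+us) + \phi(u))$. So the
limiting problem is again that of an $M$-functional, with a different
loss. A related transformation of the weight function occurs in Couillet
et al.\ (2015) and in Louart and Couillet (2022).
\end{Remark}

\subsection{Symmetrizations of arbitrary order}

For $2 \le k \le n$, the symmetrized $M$-estimators of D\"umbgen et al.\
(2015) have the form
\[
S_k(v) \ := \ \binom nk^{-1} \sum_{\#J = k} v_J \, C_J ,
\]
where $C_J$ is the unbiased sample covariance matrix of $(X_i)_{i\in J}$.
For the $t$-loss with $\nu$ degrees of freedom, $0 \le v_J \le 1 + q/\nu$.

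\begin{Corollary}[Symmetrization]
\label{cor:Symm}
Assume Conditions~A--C, and let $\UU = [0,K]$. Then
\[
\inf_{Q\in\QQ} d_L\bigl( \mu(S_k(v)), \mu(Q) \bigr) \ = \ o_p(1)
\]
uniformly in $2 \le k \le n$ and in all weights $v_J \in [0,K]$.
\end{Corollary}

Hence, with bounded weights, no order of symmetrization leads to new
limiting spectra.

\subsection{A bound for all weightings}

Stein's loss of an estimate $S$ of $\Sigma_o$, divided by $q$, is
\[
D(S,\Sigma_o) \ := \ q^{-1}\bigl( \tr(\Sigma_o^{-1}S) -
\log\det(\Sigma_o^{-1}S) \bigr) - 1 .
\]

\begin{Corollary}[Best possible loss]
\label{cor:Stein}
Assume Conditions~A and~B and $\gamma < 1$. For any deterministic,
well-conditioned $\Sigma_o$,
\[
\inf_{u\in[0,\infty)^n} D(S(u),\Sigma_o) \ \ge \ 1 +
(\gamma^{-1}-1)\log(1-\gamma) - o_p(1) .
\]
If moreover $q\,\Ex(\theta\theta^\top) = I_q = \Sigma_o$ and Condition~D
holds, then the weights $u_i = q/\|X_i\|^2$ attain this bound
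asymptotically.
\end{Corollary}

The constant is the limiting loss of the sample covariance matrix of
Gaussian data. No weighting does better, even one that knows $\Sigma_o$.

\section{Auxiliary results and proofs}
\label{sec:Proofs}

We often use the following consequence of Hoeffding's inequality. For
independent, identically distributed observations, sample means approach
expectations in probability, uniformly over any subexponential set of
uniformly bounded functions.

\subsection{A space of dimension $o(n)$}

In this subsection and the next we assume Conditions~A and~B. Consider the
positive semidefinite operator
\[
A \ \mapsto \ n\,\Ex\bigl( (\theta^\top A\theta)\,\theta\theta^\top \bigr)
\]
on $\R^{q\times q}$. The sum of its squared eigenvalues is $n^2\Ex
(\theta_1^\top\theta_2)^4 = n\Delta$. Let $\V$ be the span of the
eigenvectors with eigenvalue greater than $\Delta^{1/4}$. It consists of
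symmetric matrices. Let $\Pi$ be the orthogonal projection onto $\V$, and
put
\[
z_i \ := \ \Pi(\theta_i\theta_i^\top) .
\]
The sum of the retained eigenvalues equals $n\,\Ex\|z_1\|_F^2$, and
$\langle z_1,A\rangle = \theta_1^\top(\Pi A)\theta_1$. Therefore
\begin{equation}
\label{eq:V}
\dim\V \le n\Delta^{1/2}, \qquad
\Ex\|z_1\|_F^2 \le \Delta^{3/4}, \qquad
\Ex\bigl( \theta_1^\top A\theta_1 - \langle z_1,A\rangle \bigr)^2 \le
\frac{\Delta^{1/4}}{n}\|A\|_F^2 .
\end{equation}
In particular, $\sum_i\|z_i\|_F = o_p(n)$.

\begin{Lemma}
\label{lem:ULLN}
Fix $R > 0$ and a $1$-Lipschitz function $g$ with $g(0) = 0$. Then
\[
\sup_{\|A\|_F \le R\sqrt n} \, \Bigl| \sum_{i=1}^n g(\langle z_i,A\rangle)
- n\,\Ex\, g(\theta^\top A\theta) \Bigr| \ = \ o_p(n) .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:V}, replacing $\Ex g(\theta^\top A\theta)$ with $\Ex
g(\langle z_1,A\rangle)$ changes the supremum by at most $nR\Delta^{1/8}$.
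After this replacement we apply symmetrization and the contraction
inequality (Ledoux and Talagrand, 1991, Lemma~6.3 and Theorem~4.12). With
independent random signs $\xi_i$, they bound the expected supremum by
\[
4R\sqrt n \; \Ex\Bigl\| \sum_i \xi_i z_i \Bigr\|_F \ \le \
4Rn\Delta^{3/8} . \qedhere
\]
\end{proof}

Condition~A gives $n\,\Ex|\theta^\top A\theta| \le \sqrt{n\kappa}\,
\|A\|_F$. Taking $g = |\cdot|$ and using homogeneity, we see that with
probability tending to one,
\begin{equation}
\label{eq:Lip}
\sum_{i=1}^n |\langle z_i,A\rangle| \ \le \ C\sqrt n\,\|A\|_F
\quad\text{for all } A .
\end{equation}

\begin{Lemma}
\label{lem:Net}
Let $\CC := \{\Psi : 0 \preceq \Psi \preceq K\kappa I_q\}$. There is a
subexponential set $\PP \subset \CC$ containing $0$ such that
\[
\sup_{a\in[0,K]^n} \, \min_{\Psi\in\PP} \, \Bigl\| \sum_{i=1}^n a_iz_i -
\Psi \Bigr\|_F \ = \ o_p(\sqrt n) .
\]
\end{Lemma}

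\begin{proof}
For a symmetric matrix $A$ with positive part $A_+$,
\[
\max_{\Psi\in\CC}\langle\Psi,A\rangle \ = \ K\kappa\tr(A_+) \ \ge \
Kn\,\Ex(\theta^\top A\theta)_+ .
\]
By convex duality, the distance from $\sum_i a_iz_i$ to $\CC$ is thus at
most
\[
K \sup_{\|A\|_F\le1} \Bigl( \sum_i \langle z_i,A\rangle_+ -
n\,\Ex(\theta^\top A\theta)_+ \Bigr) .
\]
This bound does not depend on $a$, and it is $o_p(\sqrt n)$ by
Lemma~\ref{lem:ULLN}. In particular, with probability tending to one, all
the sums lie in a ball of radius $C\sqrt n$ in $\V$. This ball has a net
of mesh $\Delta\sqrt n$ with at most $(1+2C/\Delta)^{n\sqrt\Delta} =
e^{o(n)}$ points. Let $\PP$ consist of $0$ and the metric projections of
these points onto $\CC$. The claim follows because the projection is
$1$-Lipschitz.
\end{proof}

The next lemma tolerates families of exponential size.

\begin{Lemma}
\label{lem:Decouple}
Let $f$ range over a deterministic set with $e^{O(n)}$ elements. For each
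$f$ let $J_f \subset \{1,\ldots,n\}$ be deterministic, and let $A_f$ be a
matrix depending only on $(\theta_j)_{j\notin J_f}$, with $\|A_f\| \le R$
for a constant $R$. Then
\[
\max_f \sum_{i\in J_f} \bigl| \theta_i^\top A_f\theta_i - \langle
z_i,A_f\rangle \bigr| \ = \ o_p(n) .
\]
\end{Lemma}

\begin{proof}
Fix $\epsilon > 0$ and condition on $(\theta_j)_{j\notin J_f}$. The
summands are then independent. By \eqref{eq:V}, each exceeds $\epsilon$
with probability at most $p := \Delta^{1/4}R^2q/(n\epsilon^2)$, and $p \to
0$. The probability that at least $\epsilon n$ of them exceed $\epsilon$
is at most $2^np^{\epsilon n}$. So with probability tending to one, this
happens for no $f$.

Every summand is at most $2R + (|\langle z_i,A_f\rangle| - R)_+$. On the
event just described, all the sums are therefore bounded by
\[
(1+2R)\epsilon n + \sup_{\|A\|\le R} \sum_{i=1}^n \bigl( |\langle
z_i,A\rangle| - R \bigr)_+ .
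\]
The supremum is $o_p(n)$ by Lemma~\ref{lem:ULLN}, since $|\theta^\top
A\theta| \le R$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:Uniform} and \ref{thm:Upper}}

We parametrize the weights by $w_i := u_ir_i$ and write $L(\Sigma,w)$ for
$L_\Lambda(\Sigma,\widehat Q_u)$. Let $\Lambda$ be as in
Theorem~\ref{thm:Uniform}. For $w \in [0,K]^n$ and $J \subset
\{1,\ldots,n\}$ put
\[
G_J := \Bigl( \Lambda + \sum_{j\notin J} w_j\theta_j\theta_j^\top
\Bigr)^{-1}, \qquad G := G_\emptyset, \qquad G_i := G_{\{i\}} ,
\]
and let $d_i := \theta_i^\top G_i\theta_i$ and $\ell_i :=
w_i\theta_i^\top G\theta_i$. All these matrices lie between $0$ and
$KI_q$. The Sherman--Morrison formula gives
\begin{equation}
\label{eq:SM}
G\theta_i = (1-\ell_i)\,G_i\theta_i , \qquad
1-\ell_i = \frac{1}{1+w_id_i} \ge \frac{1}{1+K^2} .
\end{equation}

The following lemma is the main step. It says that $\theta_i$ behaves like
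a fresh observation with respect to $G_i$, even if the weights are chosen
after seeing $\theta_i$.

\begin{Lemma}
\label{lem:Key}
Let $\BB$ be a subexponential set of matrices with uniformly bounded
operator norms. Then
\[
\sup_{w\in[0,K]^n} \, \max_{B\in\BB} \, \sum_{i=1}^n \bigl| \theta_i^\top
BG_i\theta_i - \langle z_i,BG\rangle \bigr| \ = \ o_p(n) .
\]
\end{Lemma}

\begin{proof}
Denote the sum by $E(w,B)$. We work on the event \eqref{eq:Lip}.

\emph{Reduction to a grid.} Let $M := \sum_i\theta_i\theta_i^\top$.
Condition~A gives
\begin{equation}
\label{eq:M}
\Ex\|M\|_F^2 \ \le \ (1+\kappa)n .
\end{equation}
Expanding the square shows that $\|\sum_i c_i\theta_i\theta_i^\top\|_F \le
\max_i|c_i| \, \|M\|_F$. Consequently $\sum_i|\theta_i^\top A\theta_i| \le
\|M\|_F\|A\|_F$ for every $A$. If each $w_i$ changes by at most $\eta$,
then $G$ changes by at most $K^2\eta\|M\|_F$ in Frobenius norm. By
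\eqref{eq:SM},
\[
\theta_i^\top BG_i\theta_i \ = \ \frac{\theta_i^\top BG\theta_i}{1 -
w_i\theta_i^\top G\theta_i} ,
\]
with a denominator bounded away from zero. Together with \eqref{eq:Lip},
this shows that $E(w,B)$ changes by at most $C\eta(n + \|M\|_F^2)$. In
view of \eqref{eq:M}, it suffices to treat weights in an arbitrary fixed
finite subset of $[0,K]$.

There are then $e^{O(n)}$ triples $(w,B,J)$, and $BG_J$ does not involve
$(\theta_i)_{i\in J}$. Lemma~\ref{lem:Decouple} yields
\[
e_n \ := \ \max_{w,B,J} \sum_{i\in J} \bigl| \theta_i^\top BG_J\theta_i -
\langle z_i,BG_J\rangle \bigr| \ = \ o_p(n) .
\]

\emph{A random block.} Now fix the data, $w$, $B$ and $\delta \in (0,1)$.
Let $J$ contain each index independently with probability $\delta$. Write
$\Ex_J$ for the expectation over $J$, and put $J_i := J \cup \{i\}$. We
compare the consecutive terms of the chain
\[
\theta_i^\top BG_i\theta_i, \quad \theta_i^\top BG_{J_i}\theta_i, \quad
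\langle z_i,BG_{J_i}\rangle, \quad \langle z_i,BG_J\rangle, \quad \langle
z_i,BG\rangle .
\]

For the first pair, apply the resolvent identity for $G_{J_i} - G$ to
$\theta_i$. This gives
\[
(1-\ell_i)G_{J_i}\theta_i \ = \ G\theta_i + G_{J_i}v_i , \qquad
v_i := \sum_{j\in J\setminus\{i\}} c_{ij}\theta_j , \qquad
c_{ij} := w_j\theta_j^\top G\theta_i .
\]
By \eqref{eq:SM}, $\|(G_{J_i} - G_i)\theta_i\| \le C\|v_i\|$. Furthermore,
\[
\sum_{j\ne i} c_{ij}\theta_j = (I_q - \Lambda G)\theta_i - \ell_i\theta_i ,
\qquad \sum_j c_{ij}^2 \le K\,\theta_i^\top G\theta_i \le K^2 .
\]
Hence $\Ex_J\|v_i\|^2 \le \delta^2(2+K^2)^2 + \delta K^2$. The expected
sum over $i$ of the first absolute differences is at most
$Cn\sqrt\delta$.

For the second pair, $J_i$ is independent of the event $\{i\in J\}$, and
it equals $J$ on that event. Therefore
\[
\Ex_J\sum_{i=1}^n \bigl| \theta_i^\top BG_{J_i}\theta_i - \langle
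z_i,BG_{J_i}\rangle \bigr| \ = \ \frac1\delta\,\Ex_J\sum_{i\in J} \bigl|
\theta_i^\top BG_J\theta_i - \langle z_i,BG_J\rangle \bigr| \ \le \
\frac{e_n}{\delta} .
\]

For the third pair, $G_{J_i} - G_J$ has rank at most one and norm at most
$K$. So the absolute differences sum to at most $C\sum_i\|z_i\|_F$.

For the last pair, the same reasoning gives $\|G_J - G\|_F \le
K\sqrt{\#J}$. By \eqref{eq:Lip}, the expected sum is at most
$Cn\sqrt\delta$.

Altogether, simultaneously for all $w$ in the grid and all $B \in \BB$,
\[
E(w,B) \ \le \ Cn\sqrt\delta + e_n/\delta + C\sum_i\|z_i\|_F \ = \
Cn\sqrt\delta + o_p(n) .
\]
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Uniform}]
In this proof, $\approx$ means equality up to $o_p(n)$, uniformly in $w
\in [0,K]^n$ and in all other variables named. With $\PP$ from
Lemma~\ref{lem:Net}, let
\[
\Sv := \{\Lambda + \Psi : \Psi\in\PP\}, \qquad
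\BB := \{I_q\} \cup \{\Sigma^{-1}\Phi : \Sigma\in\Sv,\ \Phi\in\PP\} .
\]
Given $w$, put $a_i := w_i/(1+w_id_i) \in [0,K]$. Choose $\Psi_w \in \PP$
closest to $\sum_i a_iz_i$, and define $\Sigma_w := \Lambda + \Psi_w$.
This is the matrix $\Sigma_u$ of the theorem. Note that any matrix of
bounded operator norm has Frobenius norm $O(\sqrt n)$.

\emph{Step 1: distances.} For $B \in \BB$, it follows from \eqref{eq:SM}
and Lemmas~\ref{lem:Key} and~\ref{lem:Net} that
\[
\tr B \ = \ \tr(BG\Lambda) + \sum_i a_i\,\theta_i^\top BG_i\theta_i \
\approx \ \tr(BG\Lambda) + \Bigl\langle \sum_i a_iz_i, BG \Bigr\rangle \
\approx \ \tr(BG\Sigma_w) .
\]
By uniformity we may take $B = \Sigma_w^{-1}\Phi$. Thus $\langle \Phi, G -
\Sigma_w^{-1}\rangle \approx 0$ for all $\Phi \in \PP$.

By Lemma~\ref{lem:Net}, the same holds with $\sum_{i\in I}z_i$ in place of
$\Phi$, for all index sets $I$. Choosing $I$ according to the signs gives
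$\sum_i|\langle z_i, G - \Sigma_w^{-1}\rangle| \approx 0$. Now apply
Lemma~\ref{lem:Key} with $B = I_q$, and apply Lemma~\ref{lem:Decouple} to
the deterministic matrices $\Sigma^{-1}$, $\Sigma \in \Sv$. With $g_i :=
\theta_i^\top\Sigma_w^{-1}\theta_i$ we obtain
\begin{equation}
\label{eq:dg}
\sum_i |d_i - g_i| \ \approx \ 0 ,
\end{equation}
which is \eqref{eq:Distances}.

\emph{Step 2: approximate minimality.} Let $\HH$ be subexponential and
well-conditioned. We claim that, uniformly in $w$ and $H \in \HH$,
\begin{equation}
\label{eq:Min}
L(\Sigma_w,w) \ \le \ L(H,w) + o_p(n) .
\end{equation}
We use geodesic convexity, as in Wiesel (2012) and D\"umbgen et al.\
(2015). Put
\[
A := \log(\Sigma_w^{1/2}H^{-1}\Sigma_w^{1/2}), \qquad
H_t := \Sigma_w^{1/2}\exp(-tA)\Sigma_w^{1/2} .
\]
Then $H_0 = \Sigma_w$ and $H_1 = H$. The function $t \mapsto L(H_t,w)$ is
convex. Indeed, after diagonalizing $A$, each of its terms is affine, a
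nonnegative combination of exponentials, or the logarithm of such a
combination. With $N := \Sigma_w^{-1/2}A\Sigma_w^{-1/2}$, its derivative
at zero equals
\[
\sum_i \frac{w_i}{1+w_ig_i}\,\theta_i^\top N\theta_i - \langle
\Psi_w,N\rangle \ \approx \ \sum_i a_i\,\theta_i^\top N\theta_i - \sum_i
a_i\langle z_i,N\rangle .
\]
Here we used \eqref{eq:dg} and Lemma~\ref{lem:Net}. The matrix $N$ has
bounded norm and is determined by the pair $(\Sigma_w,H) \in
\Sv\times\HH$. So the right hand side is $\approx 0$ by
Lemma~\ref{lem:Decouple}. This proves \eqref{eq:Min}. The choice $\HH =
\Sv$ gives the second equality in \eqref{eq:Det}.

\emph{Step 3: the determinant.} For $t \in [0,1]$ let
\[
f(t) := \log\det\Bigl( \Lambda + t\sum_i w_i\theta_i\theta_i^\top \Bigr),
\qquad m(t) := \min_{\Sigma\in\Sv} L(\Sigma,tw) .
\]
Since $\Lambda$ belongs to $\Sv$ and minimizes $L(\cdot,0)$, we have $m(0)
= f(0)$. Let $d_i(t)$ and $g_i(t)$ correspond to the weights $tw$. By
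\eqref{eq:SM} and \eqref{eq:dg},
\[
f'(t) \ = \ \sum_i \frac{w_id_i(t)}{1+tw_id_i(t)} \ \approx \ \sum_i
\frac{w_ig_i(t)}{1+tw_ig_i(t)} .
\]
The last sum is the derivative at $s = t$ of the concave function $s
\mapsto L(\Sigma_{tw},sw)$. Together with Step~2, this gives
\[
m(s) \ \le \ m(t) + (s-t)f'(t) + e_n' \quad\text{for all } s,t\in[0,1] ,
\]
where $e_n' = o_p(n)$ does not depend on $s$, $t$ or $w$.

Apply this inequality in both directions to neighboring points of the grid
$\{0,1/k,\ldots,1\}$. Up to an error $ke_n'$, the difference $m(1) - m(0)$
then lies between the right and the left Riemann sum of $f'$. Since $f'$
is non-increasing with values in $[0,K^2n]$,
\[
|m(1) - f(1)| \ \le \ K^2n/k + ke_n' .
\]
As $k$ is arbitrary, \eqref{eq:Det} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Upper}]
For well-conditioned $\Lambda$ and bounded $w$, the claim follows from
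\eqref{eq:Det} and \eqref{eq:Min}. In general, apply this to $\Lambda +
\eta I_q$ and the weights $\min(w_i,R)$, with fixed $\eta, R > 0$.

The derivative of the log-determinant with respect to $\log w_i$ lies in
$[0,1]$. So restoring the original weights increases it by at most
$\sum_i\log_+(w_i/R)$. On the other hand, $g :=
\theta_i^\top\Sigma^{-1}\theta_i \ge 1/C$ for $\Sigma\in\HH$, and for $w_i
> R$,
\[
\log\frac{1+w_ig}{1+Rg} \ \ge \ \log\frac{w_i}{R} - \frac CR .
\]
Finally, removing $\eta I_q$ decreases the determinant and changes $L$ by
at most $C\eta n$. The total error is at most $Cn(\eta + 1/R) + o_p(n)$,
and $\eta$ and $R$ are arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Transfer}}

From now on we assume Conditions~A--C, except in the proof of
Corollary~\ref{cor:Stein}. The first lemma allows us to remove the ridge.

\begin{Lemma}
\label{lem:Small}
In Case~0 there is a constant $c_o > 0$ with the following properties.

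\noindent\textbf{(i)} With probability tending to one, $S(u) \succeq
c_oI_q$ for all admissible $u$.

\noindent\textbf{(ii)} For large $n$, all admissible $Q \in \QQ$ and all
$\eta > 0$,
\[
q\log c_o - q \ \le \ V_0(Q) \ \le \ V_{\eta I_q}(Q) \ \le \ V_0(Q) +
q\eta/c_o .
\]
\end{Lemma}

\begin{proof}
By Condition~C there is a $c_1 > 0$ with $\Pr(cr < c_1) \le c/4$. Hence
$ur \ge c_1$ has probability at least $\beta := \gamma + c/2$ under every
admissible $Q\in\QQ$. With probability tending to one, the same is true
under every admissible $\widehat Q_u$.

For (i) it suffices to bound $\sum_{i\in J}\theta_i\theta_i^\top$ from
below for all $J$ with $\#J \ge \beta n$. Fix $s \in (0,1/2)$, and suppose
that $\sum_{i\in J}(v^\top\theta_i)^2 \le s^2n/q$ for such a $J$ and a
unit vector $v$. Round the coordinates of $v$, independently and without
bias, to neighboring multiples of $s/\sqrt q$. The result $v'$ satisfies
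$1/2 \le \|v'\| \le 2$, and each $v'^\top\theta_i$ has variance at most
$s^2/q$. So some realization satisfies $\sum_{i\in J}(v'^\top\theta_i)^2
\le 2s^2n/q$.

Fix $\beta' \in (\gamma,\beta)$. Then at least $\beta'n$ indices satisfy
$\sqrt q\,|v'^\top\theta_i| \le s\sqrt{2/(\beta-\beta')}$. A comparison of
volumes shows that there are at most $(C/s)^q$ possible vectors $v'$. By
Condition~D, for large $n$ our supposition has probability at most
\[
(C/s)^q \, 2^n \, (Cs)^{\beta'n} ,
\]
where $C$ does not depend on $s$. This tends to zero if $s$ is small
enough.

For (ii), let $\Sigma_\eta$ minimize $L_{\eta I_q}(\cdot,Q)$, and put $Y
:= ur\,\theta^\top\Sigma_\eta^{-1}\theta$. Multiplying \eqref{eq:Fixed} by
$\Sigma_\eta^{-1}$ and taking the trace gives $\int Y/(1+Y)\,dQ \le q/n$.
So for a large constant $R$ and large $n$,
\[
Q(Y > R) \ \le \ (1+1/R)\,q/n \ \le \ \gamma + c/4 .
\]
By Condition~D there is an $s > 0$ such that $\Pr(\sqrt q\,|v^\top\theta|
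\le s) \le c/8$ for large $n$ and all unit vectors $v$. The three
inequalities $ur \ge c_1$, $Y \le R$ and $\sqrt q\,|v^\top\theta| > s$
then hold together with probability at least $c/8$. By \eqref{eq:Fixed},
\[
v^\top\Sigma_\eta v \ \ge \ \frac nq\cdot\frac c8\cdot\frac{c_1s^2}{1+R} \
\ge \ c_o
\]
for a suitable $c_o > 0$, uniformly in $\eta$ and $Q$.

Consequently $V_{\eta I_q}(Q) \ge q\log c_o - q$. For $0 < \eta' < \eta$,
evaluating the criterion at $\Sigma_{\eta'}$ gives $V_{\eta I_q}(Q) \le
V_{\eta'I_q}(Q) + q\eta/c_o$. Finally $V_{\eta'I_q}(Q) \downarrow V_0(Q)$
as $\eta' \downarrow 0$, by exchanging two infima.
\end{proof}

\begin{Proposition}
\label{prop:Sieve}
In Case~0 or~1, for every $\epsilon > 0$ there is a subexponential,
well-conditioned set $\Sv$ with the following properties.

\noindent\textbf{(i)} With probability tending to one, all admissible $u
\in \UU^n$ satisfy
\[
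\Bigl| \log\det(\Lambda + S(u)) - \min_{\Sigma\in\Sv}
L_\Lambda(\Sigma,\widehat Q_u) \Bigr| \ \le \ \epsilon n .
\]

\noindent\textbf{(ii)} For large $n$, all admissible $Q\in\QQ$ satisfy
$\min_{\Sigma\in\Sv} L_\Lambda(\Sigma,Q) \le V_\Lambda(Q) + \epsilon n$.
\end{Proposition}

\begin{proof}
Consider Case~1 first. Replacing $r$ by $\min(r,R)$ decreases
$L_\Lambda(\Sigma,Q)$ by an amount between $0$ and $n\int\log_+(r/R)\,dQ$,
for every $\Sigma$ and $Q$. It decreases $\log\det(\Lambda+S(u))$ by an
amount between $0$ and $\sum_i\log_+(r_i/R)$. By Condition~C and the weak
law of large numbers, these errors are at most $\epsilon n/2 + o_p(n)$ for
a large constant $R$. So we may assume that $r \le R$.
Theorem~\ref{thm:Uniform} then provides $\Sv$ and gives (i).

For (ii), take any deterministic sequence of distributions $Q\in\QQ$, and
let $H$ minimize $L_\Lambda(\cdot,Q)$. By \eqref{eq:Fixed} and
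Condition~A, $H$ is well-conditioned. Draw independent pairs $(X_i,u_i)$
from $Q$. Theorems~\ref{thm:Uniform} and~\ref{thm:Upper} give
\[
\min_{\Sigma\in\Sv} L_\Lambda(\Sigma,\widehat Q_u) \ \le \
L_\Lambda(H,\widehat Q_u) + o_p(n) .
\]
By Hoeffding's inequality we may replace $\widehat Q_u$ with $Q$ on both
sides. Both sides are then deterministic, so the error is $o(n)$. The
sequence was arbitrary, so this holds uniformly in $Q$.

In Case~0, take the set $\Sv$ from Case~1 for the ridge $\eta I_q$ and the
accuracy $\epsilon/2$, where $\eta := c_o\epsilon/2$. We have $L_0 \le
L_{\eta I_q}$. Also $\log\det(\eta I_q + S(u)) \le \log\det S(u) +
q\eta/c_o$ whenever $S(u) \succeq c_oI_q$. Thus Lemma~\ref{lem:Small}
gives (ii) and the inequality $\min_\Sv L_0(\cdot,\widehat Q_u) \le
\log\det S(u) + \epsilon n$. The other half of (i) follows from
Theorem~\ref{thm:Upper}.
\end{proof}

The next lemma is a version of the dense model theorem.

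\begin{Lemma}
\label{lem:Dense}
For every test family $\FF$,
\[
\sup_{u\in\UU^n} \, \inf_{Q\in\QQ} \, \max_{f\in\FF} \Bigl| \int f \,
d(\widehat Q_u - Q) \Bigr| \ = \ o_p(1) .
\]
\end{Lemma}

\begin{proof}
By equicontinuity we may assume that $\UU$ is finite. We may also assume
that $\FF = -\FF$ and $|f| \le 1$. Write $f^*(x) := \max_{u\in\UU}f(x,u)$,
and let $\widehat P$ be the empirical distribution of the $X_i$. The set
of vectors $(\int f\,dQ)_{f\in\FF}$ with $Q\in\QQ$ is bounded and convex.
By the minimax theorem,
\[
\inf_{Q\in\QQ}\max_{f\in\FF}\int f\,d(\widehat Q_u - Q) \ = \
\max_{f\in\mathrm{conv}\FF}\Bigl( \int f\,d\widehat Q_u - \int f^*dP
\Bigr) \ \le \ \max_{f\in\mathrm{conv}\FF}\int f^*\,d(\widehat P - P) .
\]

Given a convex combination $f$, let $\bar f$ be the average of $m$
elements of $\FF$ drawn independently according to its coefficients. For
every $x$, the expectation of $|f^*(x) - \bar f^*(x)|$ is at most
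$(\#\UU/m)^{1/2}$. So some such average satisfies $\int|f^* - \bar
f^*|\,d(\widehat P + P) \le 2(\#\UU/m)^{1/2}$. For fixed $m$, the set of
all these averages is subexponential. By Hoeffding's inequality, the last
maximum above is at most $2(\#\UU/m)^{1/2} + o_p(1)$. Since $m$ is
arbitrary, the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Transfer}]
Take $\Sv$ from Proposition~\ref{prop:Sieve} with accuracy $\epsilon/4$.
In Case~0, use $c/2$ in place of $c$. By Condition~C, we may truncate $r$
at a large constant $R$ in $L_\Lambda(\Sigma,\cdot)$ at an arbitrarily
small cost relative to $n$. The resulting integrands
\[
(x,u) \ \mapsto \ \log\bigl( 1 + u\min(r,R)\,\theta^\top\Sigma^{-1}\theta
\bigr), \qquad \Sigma\in\Sv ,
\]
form a test family. The converse statement of the theorem now follows from
Hoeffding's inequality and Proposition~\ref{prop:Sieve}.

For the direct statement, add these integrands to $\FF$. In Case~0, also
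add a continuous function of $u$ lying between $1_{[u\ge c]}$ and
$1_{[u\ge c/2]}$. Let $Q$ be given by Lemma~\ref{lem:Dense}. It satisfies
\eqref{eq:T1}, and in Case~0 it is admissible with $c/2$. Moreover
$|L_\Lambda(\Sigma,Q) - L_\Lambda(\Sigma,\widehat Q_u)| \le \epsilon n/2$
for all $\Sigma\in\Sv$. So Proposition~\ref{prop:Sieve} gives
\eqref{eq:T2}.

By merging test families, we obtain a single $Q$ that serves finitely many
ridge matrices, both for the original and for truncated radii. We use this
to prove \eqref{eq:T3}.

A perturbation of rank $j$ changes a spectral distribution function by at
most $j/q$. Hence truncating $r$ at a large constant changes $\mu(S(u))$
and $\mu(Q)$ by at most $\epsilon/4 + o_p(1)$ in $d_L$. After truncation,
these measures have means bounded by a constant. The set of all
probability measures on $[0,\infty)$ with this bound on the mean is weakly
compact. On it the maps
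\[
\mu \ \mapsto \ \int\log(\lambda+s)\,\mu(ds), \qquad \lambda > 0,
\]
are continuous, and they separate points because they determine the
Stieltjes transform. So there are $\lambda_1,\ldots,\lambda_k > 0$ and
$\epsilon' > 0$ such that agreement of these $k$ integrals within
$\epsilon'$ implies $d_L \le \epsilon/4$.

For $\mu(S(u))$, the integral equals $q^{-1}\log\det(\lambda_jI_q+S(u))$.
By \eqref{eq:T2} for the truncated radii, we can make it lie within
$\epsilon'/2$ of $q^{-1}V_{\lambda_jI_q}(Q)$. For $\mu(Q)$, the integral
equals $q^{-1}V_{\lambda_jI_q}(Q) + o(1)$, by the converse statement and
bounded convergence. This holds along every deterministic sequence in
$\QQ$, and hence uniformly in $Q$. Thus \eqref{eq:T3} follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:Estimators}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:MCD}]
Let $\UU = \{0,1\}$. For small $c$ and large $n$, all weighted
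distributions with $Q(u=1) = h/n$ are admissible. The minimum of
$L_\Lambda(\Sigma,Q)$ over such $Q \in \QQ$ is $T(\Sigma)$. Put $\widehat
T(\Sigma) := \min_{\#J=h}L_\Lambda(\Sigma,\widehat Q_{1_J})$, and take
$\Sv$ from Proposition~\ref{prop:Sieve}.

The trimmed sums in $\widehat T(\Sigma)$ and $T(\Sigma)$ equal,
respectively,
\[
\max_{t\ge0}\Bigl( ht - \sum_i (t - y_\Sigma(X_i))_+ \Bigr)
\quad\text{and}\quad
\max_{t\ge0}\Bigl( ht - n\,\Ex (t - y_\Sigma(X))_+ \Bigr) .
\]
The maxima are attained at $(h/n)$-quantiles. We have $y_\Sigma \le
\log(1+Cr)$ on $\Sv$, the variables $r$ are tight, and $\alpha < 1$. So
with probability tending to one, $t$ may be restricted to a fixed bounded
interval. Discretizing this interval and applying Hoeffding's inequality
gives $\max_\Sv|\widehat T - T| = o_p(n)$.

Write $\widehat m := \log\det(\Lambda + S(1_{\widehat J}))$. With
probability tending to one, Proposition~\ref{prop:Sieve} gives
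\[
|\widehat m - \min\nolimits_\Sv\widehat T| \le \epsilon n
\quad\text{and}\quad
0 \le \min\nolimits_\Sv T - \inf T \le \epsilon n .
\]
This proves the first claim. Now let $\Sigma \in \Sv$ minimize
$L_\Lambda(\cdot,\widehat Q_{1_{\widehat J}})$. Then
\[
\widehat T(\Sigma) \ \le \ L_\Lambda(\Sigma,\widehat Q_{1_{\widehat J}}) \
\le \ \widehat m + \epsilon n \ \le \ \min\nolimits_\Sv\widehat T +
2\epsilon n .
\]
This implies both remaining claims, with $4\epsilon$ in place of
$\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:MS}]
Define $\widehat F(u)$ like $F(\widehat Q_u)$, but with $\log\det(\Lambda
+ S(u))$ in place of $V_\Lambda(\widehat Q_u)$. We first show that
$\widehat m = \min_u\widehat F(u)$, and that every solution equals
$\Lambda + \sigma(\widehat Q_u)S(u)$ for a minimizer $u$ of $\widehat F$.

For $M$-estimators, \eqref{eq:Dual} turns the criterion into the minimum
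over $u \in \UU^n$ of
\[
\tr\bigl( \Sigma^{-1}(\Lambda + S(u)) \bigr) + \log\det\Sigma +
n\phi(\widehat Q_u) .
\]
For fixed $u$, the unique minimizer is $\Sigma = \Lambda + S(u)$, and the
minimal value is $\widehat F(u)$. The function $\widehat F$ is continuous
on a compact set, so a solution exists.

For $S$-estimators, \eqref{eq:Dual} shows that $\Sigma$ is feasible if,
and only if,
\begin{equation}
\label{eq:Feasible}
\tr(\Sigma^{-1}S(u)) \ \le \ n\bigl( b - \phi(\widehat Q_u) \bigr)
\end{equation}
for some $u \in \UU^n$. Any $Q$ with $\phi(Q) \le b$ is admissible for a
sufficiently small fixed $c$, because
\[
Q(u\ge c) \ \ge \ 1 - b/\phi(c) \ \ge \ \gamma + c .
\]
On the event in Lemma~\ref{lem:Small}(i), \eqref{eq:Feasible} therefore
implies that $S(u)$ is positive definite and $\phi(\widehat Q_u) < b$. For
such $u$, the inequality of arithmetic and geometric means shows that the
determinant is minimized under \eqref{eq:Feasible} exactly at $\Sigma =
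\sigma(\widehat Q_u)S(u)$. The minimal log-determinant is $\widehat F(u)$.

Still for $S$-estimators, the constant weight $u_o$ gives $\widehat F \le
Cn$ with probability tending to one, and $F \le Cn$. This follows from
Condition~C, from $\log\det S(u) \le \sum_i\log(1+u_ir_i)$, and from
$V_0(Q) \le L_0(I_q,Q)$. On the other hand, Lemma~\ref{lem:Small} bounds
$\log\det S(u)$ and $V_0(Q)$ from below by $-Cn$. So $b - \phi$ is bounded
away from zero whenever $\widehat F$ or $F$ is at most a constant multiple
of $n$. In particular, $\widehat F$ attains its minimum. In this range,
$\sigma$ and $\log\sigma$ are uniformly continuous functions of $\phi$.

Now consider either setting. Choose a deterministic $Q\in\QQ$ with $F(Q)
\le \inf F + 1$. Draw the weights $u_i$ independently from the conditional
distributions of $Q$ given $X_i$. The converse part of
Theorem~\ref{thm:Transfer} and the law of large numbers give $\widehat m
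\le \inf F + o_p(n)$.

Next, apply Theorem~\ref{thm:Transfer} to an arbitrary minimizer $u$ of
$\widehat F$, with $\phi$ added to the test family and with sufficiently
small accuracy parameter. The resulting $Q$ satisfies
\eqref{eq:T1}--\eqref{eq:T3}, $|\sigma(\widehat Q_u) - \sigma(Q)| \le
\epsilon$ and $F(Q) \le \widehat m + \epsilon n/2$. All claims follow.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Symm}]
We have
\[
C_J \ = \ \frac1k\sum_{i\in J}X_iX_i^\top - \frac{1}{k(k-1)}\sum_{i,j\in
J,\ i\ne j}X_iX_j^\top .
\]
Hence $S_k(v) = S(u) - n^{-1}\sum_{i\ne j}W_{ij}X_iX_j^\top$. Here $u_i$
is the average of $v_J$ over all $J \ni i$, and $(n-1)W_{ij}$ is its
average over all $J \ni i,j$. Thus $u \in \UU^n$, and the matrix $W$ with
zero diagonal satisfies $\|W\|_F \le 2K$.

Split the double sum according to whether $\max(r_i,r_j)$ exceeds $R$. The
part where it does has rank at most $2\#\{i : r_i > R\}$. By H\"older's
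inequality for Schatten norms, the other part has trace norm at most
$2KR\|M\|_F$. This is $O_p(\sqrt n)$ by \eqref{eq:M}. By Lidskii's
inequality, the trace norm bounds the sum of the absolute changes of the
ordered eigenvalues. Letting $R$ grow, we obtain $d_L(\mu(S_k(v)),
\mu(S(u))) = o_p(1)$, uniformly in $k$ and $v$. Now apply \eqref{eq:T3}
with $\Lambda = I_q$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Stein}]
Apply Theorem~\ref{thm:Upper} with $\Lambda = 0$ and $\Sigma =
(1-\gamma)\Sigma_o$, and use the tangent bound
\[
\log(1+y) \ \le \ (1-\gamma)y - \gamma - \log(1-\gamma) .
\]
Uniformly in $u$, this gives
\[
\log\det(\Sigma_o^{-1}S(u)) \ \le \ \tr(\Sigma_o^{-1}S(u)) - n\gamma -
(n-q)\log(1-\gamma) - q + o_p(n) ,
\]
which is the asserted bound.

For the second claim we may replace $X$ by $\sqrt q\,\theta$ and take all
weights equal to one. Then $(1-q/n)I_q$ solves \eqref{eq:Fixed} with
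$\Lambda = 0$. By geodesic convexity it minimizes $L_0(\cdot,Q)$, so
$V_0(Q) = -(n-q)\log(1-q/n) - q$. Since $\tr S(u) = q$, the claim follows
from the converse part of Theorem~\ref{thm:Transfer}.
\end{proof}

\section*{List of notation and assumptions}

\paragraph{Observations and weights}
$\theta = X/\|X\|$, $r = \|X\|^2/n$ and $S(u) = n^{-1}\sum_i
u_iX_iX_i^\top$. The measure $\widehat Q_u$ is the empirical distribution
of the pairs $(X_i,u_i)$. The set $\QQ$ consists of all distributions on
$\R^q\times\UU$ with first marginal $P$.

\paragraph{Criterion}
$L_\Lambda(\Sigma,Q)$ is the $t$-criterion and $V_\Lambda(Q)$ is its
infimum over $\Sigma$.

\paragraph{Conditions}
A: $n\,\Ex(\theta\theta^\top)$ is bounded. B:
$n\,\Ex(\theta_1^\top\theta_2)^4 \to 0$. C: $\log r$ is uniformly
integrable. D: the variables $\sqrt q\,v^\top\theta$ satisfy a linear
small-ball bound.

\paragraph{Cases}
Case~0: $\Lambda = 0$, $\gamma < 1$, Condition~D, and $Q(u\ge c) \ge
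\gamma + c$. Case~1: $\Lambda$ is well-conditioned.

\end{document}
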